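# Parabolic Scaling Limits of Compressed Decentralized Learning of Covariance Operators with Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

In the algorithm of Hou, Sanjari, Dahlin, and Bose for learning conditional mean embeddings (CMEs) over a network, each agent projects its covariance estimates onto its own dictionary before transmitting them. We ask which distribution these messages encode at a given round when the dictionaries are fine. The answer is the data distribution evolved by a parabolic equation whose generator is the inverse kernel. We assume Matérn kernels, symmetric consensus weights and, for the cross-covariance, deterministic transitions given by a smooth embedding. For arbitrary dictionaries that become dense and have no point common to all agents, every subsequential limit, on an explicit time scale, is such a flow with some speed measure. We then identify the limit for coherence dictionaries of spacing $h$ on a torus. This requires sufficiently many independent samples, a coherence test decided by the inputs, and a few agents that sample uniformly. With $s$ the Sobolev order of the kernel, the messages at round $t\to\infty$ are consistent exactly when $t=o(h^{-2s})$. The uncompressed estimates that the agents store are consistent exactly when $t=o(h^{-s})$.

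## 1 Introduction

A CME represents the transition law of a dynamical system through two covariance operators on reproducing kernel Hilbert spaces (RKHSs); see (Song et al. 2009). Empirical covariance operators have one term per sample and are costly to transmit. Hou et al. (2023) therefore let each agent prune its data by the coherence criterion of (Richard, Bermudez, and Honeine 2009) and transmit only a projection onto the resulting dictionary. They prove that their update preserves the network average and stays bounded. They leave open its behavior as the number of rounds tends to infinity.

Our question concerns the rounds in between. If all agents use the same fine dictionary, compression causes a single small error. Agents that prune their own data, however, keep different points, so every round re-interpolates the estimates from one point set onto another. Each such step is nearly exact. *What do many nearly exact steps add up to, and for how long does the network remember its data?*

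Existing analyses do not answer this question. Compressed gossip (Koloskova, Stich, and Jaggi 2019) requires a compressor that retains a fixed fraction of every vector, which a fixed projection does not. Decentralized kernel learning (Koppel et al. 2018) adapts its dictionaries to an error budget. The messages studied here follow a projected consensus iteration (Nedić, Ozdaglar, and Parrilo 2010). Sharp rates for projection methods are expressed through angles between subspaces, from (Kayalar and Weinert 1988) to (Zheng and Chen 2026), and those results take the angles as given. Here they tend to zero, and one has to determine all the slow modes and their relative rates.

The closest precedent for our conclusion is that iterates of Bernstein operators converge to a diffusion semigroup (Karlin and Ziegler 1970). That argument starts from a pointwise expansion of one step, which scattered dictionaries do not provide. Our methods come instead from homogenization in perforated domains (Cioranescu and Murat 1982), recently developed for random fractional obstacle problems by Deangelis, Focardi, and Zeppieri (2026). In those works the obstacles are small enough for their capacities to add. Here every point has positive capacity, neighboring points interact at leading order, and the dictionaries are coupled through the network.

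We make two contributions. Theorem 1 shows, with no separation or randomness assumption on the dictionaries, that their effect in the limit reduces to one time scale and one probability measure. Theorem 2 identifies both for random coherence dictionaries on a torus, under conditions (R1)–(R3) below. In that setting, with $N$ points per dictionary, dimension $d$ and Matérn smoothness $\nu$, the messages remain accurate for $o(N^{1+2\nu/d})$ rounds. The stored estimates, from which the algorithm forms its output, fail at the square root of this scale.

## 2 Preliminaries: Matérn Kernels and Covariance Operators

Let $\mathbb M$ be an open subset of $\mathbb R^d$, or the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ embedded in $\mathbb R^{2d}$ as a product of unit circles. Let $\mathsf d$ be the ambient Euclidean distance, and let $\mathbb X\subset\mathbb M$ be compact. The data are pairs $(x,F(x))$ with $x\in\mathbb X$, where $F$ is a smooth embedding of $\mathbb M$ into a Euclidean space. Flow maps of smooth differential equations are examples.

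Fix $\nu>0$ and put $s=\nu+d/2$. The Matérn function $\Phi$ is defined by $\Phi(0)=1$ and the requirement that $\Phi(|\cdot|)$ have Fourier transform $c_\nu(1+|\xi|^2)^{-s}$ on $\mathbb R^d$. The input and output kernels are $\kappa_1=\Phi(\mathsf d/\ell_1)$ and $\kappa_2(y,y')=\Phi(|y-y'|/\ell_2)$, with feature maps $\phi$ and $\psi$.

**Covariance operators as functions.** The tensors $\phi(x)\otimes\phi(x)$ and $\psi(F(x))\otimes\phi(x)$ have Gram kernels

$$k_{XX}(x,x')=\kappa_1(x,x')^2,\qquad k_{YX}(x,x')=\kappa_1(x,x')\,\kappa_2(F(x),F(x')).$$

Throughout, $k$ is either of these kernels, and $H$ is its RKHS on $\mathbb X$, with norm $\|\cdot\|$. Sending the tensor at $x$ to $k(x,\cdot)$ identifies the operators handled by the algorithm with elements of $H$, and the Hilbert–Schmidt norm with $\|\cdot\|$. The covariance operator of a signed measure $\pi$ becomes $K\pi=\int k(x,\cdot)\,d\pi(x)$.

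**The inverse-kernel flow.** For a finite positive measure $\mu$ on $\mathbb X$, define the positive compact operator $B_\mu g=K(g\mu)$ on $H$. It satisfies $\langle B_\mu g,g\rangle=\int g^2d\mu$. For $\tau>0$, let

$$S^\mu_\tau=e_\tau(B_\mu),\qquad e_\tau(\beta)=e^{-\tau/\beta},\quad e_\tau(0)=0 .$$

Thus a Mercer mode with eigenvalue $\beta$ has lifetime $\beta$. The function $f_\tau=S_\tau^\mu f$ satisfies $B_\mu\partial_\tau f_\tau=-f_\tau$, that is,

$$\mu\,\partial_\tau f_\tau=-K^{-1}f_\tau . \tag{1}$$

This is a parabolic equation of order $2s$ with *speed measure* $\mu$. For $k_{XX}$ with the Laplace kernel ($\nu=1/2$) on an interval, it is a heat equation with killing. In the interior it reads $\mu\,\partial_\tau f=\frac{\ell_1}{4}f''-\frac1{\ell_1}f$.

## 3 Compressed Decentralized Learning and Its Capacity

There are $m\ge2$ agents. Their weight matrix $W$ is fixed, symmetric, stochastic, irreducible and aperiodic. Hence $L=I-W$ has spectrum in $[0,2)$, and its null space consists of the constant vectors. The algorithm of Hou et al. (2023) has two stages.

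**Dictionary passing:** Two samples *conflict* if their $\kappa_1$-value or their $\kappa_2$-value exceeds $\sqrt\gamma$. Agent $i$ prunes its data to a conflict-free set $D_i^0$. It then repeatedly receives its neighbors' dictionaries and prunes again, giving priority to its own points. The final dictionary $D_i$ is conflict-free and satisfies $D_i^0\subset D_i\subset\bigcup_jD_j^0$.

**Coefficient passing:** Let $P_i$ be the orthogonal projection onto $\operatorname{span}\{k(x,\cdot):x\in D_i\}$. Agent $i$ *stores* $C^i(t)$, initially its empirical operator, and sends the *message* $\widehat C^i(t)=P_iC^i(t)$. We count $t$ from the start of this stage.

Give $H^m$ the inner product $\frac1m\sum_i\langle u_i,v_i\rangle$. Then $Jg=(g,\dots,g)$ is an isometry, and $J^*$ is the network average. With $P=\operatorname{diag}(P_i)$, update (28) of Hou et al. (2023) gives

$$C(t+1)=(I-LP)\,C(t),\qquad \widehat C(t+1)=(I-A)\,\widehat C(t), \tag{2}$$

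where $A$ is the restriction of $PLP$ to the range of $P$. We write $\bar C=J^*C(0)$.

**Capacity:** Suppose that no point belongs to all $m$ dictionaries. Consider the matrix

$$\Gamma_{(i,x),(j,x')}=L_{ij}\,k(x,x'),\qquad x\in D_i,\ x'\in D_j .$$

It is positive definite (Appendix B). With $\mathbf g=(g(x))_{(i,x)}$, set

$$\operatorname{Cap}(g)=\tfrac1m\,\mathbf g^\top\Gamma^{-1}\mathbf g,\qquad T=\operatorname{Cap}(1). \tag{3}$$

On vectors with $J^*u=0$, we also use the equivalent norm $\|u\|_+^2=\langle u,L^+u\rangle$, where $L^+$ is the pseudoinverse of $L$.

## 4 Theoretical Analysis

Our first result holds however the dictionaries were produced.

**Theorem 1.** *In the setting of Sections 2 and 3, consider a sequence of dictionaries $(D_1,\dots,D_m)$ with $\bigcap_iD_i=\emptyset$ and $\max_i\sup_{x\in\mathbb X}\mathsf d(x,D_i)\to0$. Then $T\to\infty$. Moreover, every subsequence has a further subsequence along which, for some probability measure $\mu$ on $\mathbb X$, the following hold.*

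*(a) $\operatorname{Cap}(g)/T\to\int g^2d\mu$ for all $g\in H$.*

*(b) $\max_i\big\|\widehat C^i(t)-S^\mu_{t/T}\bar C\big\|\to0$.*

*(c) $T^{-1}\|C(t)-C(0)\|_+^2-\int\big(\bar C-S^\mu_{t/T}\bar C\big)^2d\mu\to0$.*

*For each $\tau_0>0$, the limits in (b) and (c) are uniform over $t\ge\tau_0T$ and over bounded sets of initial conditions.*

By (b), the messages agree with one another while drifting together according to (1). By (c), what they lose is charged to the stored estimates, amplified by a factor $\sqrt T$. The proof expresses $\operatorname{Cap}$ as a pinned energy. Its minimizer oscillates rapidly, and on such functions multiplication is asymptotically self-adjoint. This makes the limiting form local.

We now turn to dictionaries produced by coherence pruning. Define $h$ by $\Phi(h/\ell_1)=\sqrt\gamma$, and assume the following.

- **(R1)** $\mathbb X=\mathbb T^d$. Independently of the others, agent $i$ draws $n$ i.i.d. inputs from a fixed positive continuous density $p_i$. It builds $D_i^0$ in order of arrival, keeping each sample that conflicts with none already kept.
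- **(R2)** Two samples conflict exactly when $\mathsf d(x,x')<h$. This holds if only inputs are tested. It also holds for the test of Section 3 whenever $|F(x)-F(x')|/\ell_2\ge \mathsf d(x,x')/\ell_1$ for all $x,x'$, hence for all small $\ell_2$.
- **(R3)** For some proper subset $\mathcal V_0$ of the agents with $d\,|\mathcal V_0|>2\min(\nu,1)$, the densities $p_j$, $j\in\mathcal V_0$, are uniform.

When $m\ge4$, three uniformly sampling agents always suffice for (R3). The target of learning is $\mathcal C=K\big(\frac1m\sum_ip_i\,dx\big)$.

**Theorem 2.** *Assume (R1)–(R3), and let $h\to0$ with $nh^{2d}\to\infty$. There is a deterministic, positive, continuous function $a$ on $\mathbb T^d$, not depending on the densities $p_i$, for which the following hold. All limits are in probability, and $t=t_h\to\infty$ is any deterministic sequence of rounds.*

*(a) With probability tending to one, $\bigcap_iD_i=\emptyset$. For all $g\in H$, $h^{2s}\operatorname{Cap}(g)\to\int a\,g^2dx$.*

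*(b) $\max_i\big\|\widehat C^i(t)-S^{a\,dx}_{th^{2s}}\,\mathcal C\big\|\to0$. In particular, the messages converge to $\mathcal C$ if and only if $th^{2s}\to0$.*

*(c) The error $\max_i\|C^i(t)-\mathcal C\|$ tends to zero if and only if $th^{s}\to0$. It tends to infinity if $th^s\to\infty$.*

The function $a$ is given by the cell formula (13), which involves $m$ independent jammed random sphere packings. That formula is monotone in $L^+$. Enlarging $L$ in the positive semidefinite order therefore makes the network forget faster.

The next example shows the mechanism in closed form. It also shows that the restriction to finitely smooth kernels cannot simply be dropped.

**Example 1.** *Take two agents on $\mathbb T^1$ with $W_{12}=w\in(0,1)$, $D_1=\frac{2\pi}N\mathbb Z$ and $D_2=D_1+\frac\pi N$. Let $k(x,x')=\sum_\xi\hat k_\xi e^{\mathrm i\xi(x-x')}$ with all $\hat k_\xi>0$. The interpolants of $e^{\mathrm i\xi x}$ on $D_1$ and $D_2$ are*

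$$\sum_j(\pm1)^j\,\hat k_{\xi+jN}\,e^{\mathrm i(\xi+jN)x}\Big/\sum_j\hat k_{\xi+jN}.$$

*Evaluating each on the other grid shows that the pair is an eigenvector of $A$, with eigenvalue*

$$\alpha_\xi=2w\sum_{j\text{ odd}}\hat k_{\xi+jN}\Big/\sum_j\hat k_{\xi+jN}.$$

*If $\hat k_\xi\sim c|\xi|^{-2s}$, then $\alpha_\xi\sim4wc\,(1-4^{-s})\zeta(2s)\,N^{-2s}/\hat k_\xi$, in agreement with (1).*

*For the Gaussian kernel $e^{-\mathsf d^2/\ell^2}$, we instead have $\hat k_\xi\sim c\,\ell^{-2|\xi|}/|\xi|!$. Hence $\alpha_{\xi+1}/\alpha_\xi\to\infty$ for each $\xi\ge0$, and every frequency dies on its own time scale. On the scale $T\asymp1/\alpha_0$ only constants survive. Theorem 1(b) then fails, because the closure of the range of $S^\mu_\tau$ contains $k(x,\cdot)$ for each $x\in\operatorname{supp}\mu$.*

## 5 Consequences for Kernel Transfer Operators

Assume the setting of Theorem 2. For fixed $\varepsilon>0$, the regularized CME $C_{YX}(C_{XX}+\varepsilon I)^{-1}$ is continuous at the population operators. Built from stored estimates, as in Hou et al. (2023), it therefore converges to its population counterpart when $1\ll t\ll h^{-s}$. Built from the messages, it does so throughout $1\ll t\ll h^{-2s}$, at no additional communication cost.

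At $t\sim\tau h^{-2s}$, the two messages converge to the covariance operators of signed densities $\rho^{XX}_\tau$ and $\rho^{YX}_\tau$. Each density equals $-a\,\partial_\tau f_\tau$ for its own kernel. For these limits, the equation $C_{XX}v=C_{XY}g$ that defines the Koopman image $v$ of $g$ (Klus, Schuster, and Muandet 2020) becomes

$$\rho_\tau^{XX}\,v=\rho_\tau^{YX}\,(g\circ F).$$

The network thus encodes a *weighted* Koopman operator.

The weight can differ from one even for a rotation $F$ with uniform data. In that case $k$ is translation invariant and $a$ is constant, so $\rho_\tau=e^{-\tau/\beta}\rho_0$ with $\beta=a\int k(0,x)\,dx$. If $\ell_2<\ell_1$, then (4) and (13) give

$$\frac{a_{YX}}{a_{XX}}=\frac{2}{1+(\ell_1/\ell_2)^{2\nu}}<1 .$$

Also $k_{YX}\le k_{XX}$, so $\beta_{YX}<\beta_{XX}$. Every Koopman eigenvalue is therefore multiplied by $e^{-c\tau}$ with $c>0$, and a measure-preserving system appears dissipative.

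## 6 Concluding Remarks

For Matérn kernels, consensus over fine dictionaries with no common point acts as a parabolic flow on the distribution being learned. Under (R1)–(R3), we identified this flow and the exact ranges of rounds in which messages and stored estimates are consistent. We have not treated the cross-covariance of noisy dynamics or obtained convergence rates. We also do not know whether Theorem 2 extends to domains with boundary, or to networks in which no agent samples uniformly.

## Appendix A: Properties of the Kernel

Constants implied by $\lesssim$ do not depend on the dictionaries or on $h,n,t$. We write $H^s$ for $H^s(\mathbb R^d)$ or $H^s(\mathbb T^d)$, and $M_g$ for multiplication by $g$ on $H$. We use the standard pseudodifferential calculus (Taylor 2011, Chapter 7).

**Lemma 1.** *(i) $K$ is an elliptic pseudodifferential operator of order $-2s$ on $\mathbb M$, with principal symbol*

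$$\frac1{q(x,\xi)}=c_\nu\sum_{j=1}^2(\det\Sigma_j)^{-1/2}\,(\xi^\top\Sigma_j^{-1}\xi)^{-s}. \tag{4}$$

*Here $\Sigma_1=I/\ell_1^2$, while $\Sigma_2=\Sigma_1$ for $k_{XX}$ and $\Sigma_2=DF(x)^\top DF(x)/\ell_2^2$ for $k_{YX}$.*

*(ii) $H=H^s|_{\mathbb X}$ with equivalent norms. In particular, $k$ is strictly positive definite, and smooth functions are dense in $H$.*

*(iii) $\|gg'\|\lesssim\|g\|\|g'\|$, and the product of two weakly null sequences in $H$ tends to zero in norm.*

*(iv) $M_g-M_g^*$ is compact for every $g\in H$.*

*Proof.* The kernel $k_{XX}$ is the case of $k_{YX}$ in which $F$ is the inclusion and $\ell_2=\ell_1$.

(i) The Bessel series gives $\Phi(r)=E_0(r^2)+b(r)E_1(r^2)$, with $E_0,E_1$ entire and $E_0(0)=1$. Here $b(r)=r^{2\nu}$, or $b(r)=r^{2\nu}\log r$ when $\nu$ is an integer.

The kernel $k$ is smooth off the diagonal. Near the diagonal, $k(x,x-u)=\Phi(r_1)\Phi(r_2)$, where $r_j^2=u^\top\Sigma_ju+O(|u|^3)$ is smooth in $(x,u)$. Multiplying out, $k(x,x-u)-\sum_j\Phi(|\Sigma_j^{1/2}u|)$ is a smooth function plus a remainder $R$ with

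$$|\partial_x^\alpha\partial_u^\beta R|\le c_{\alpha\beta}\,|u|^{2\nu+\epsilon-|\beta|},\qquad 0<\epsilon<\min(1,2\nu).$$

The dyadic piece of $R$ on $|u|\asymp2^{-l}$ has Fourier transform $O\big(2^{-l(2s+\epsilon)}(1+2^{-l}|\xi|)^{-N}\big)$ for every $N$, with corresponding bounds on derivatives. Summing over $l$ gives a symbol of order $-2s-\epsilon$. The Fourier transform of $\sum_j\Phi(|\Sigma_j^{1/2}u|)$ has leading term (4).

(ii) It suffices to show that $\iint k\,d\pi\,d\pi\asymp\|\pi\|^2_{H^{-s}}$ for finitely supported $\pi$ on $\mathbb X$. The upper bound follows from (i).

The RKHS of $\kappa_2$ is a Sobolev space, so it contains a function equal to one on $F(\mathbb X)$. Hence $\kappa_2-c$ is positive semidefinite there for some $c>0$. By the Schur product theorem, so is $k-c\kappa_1$ on $\mathbb X$. Finally, $\iint\kappa_1\,d\pi\,d\pi\asymp\|\pi\|^2_{H^{-s}}$ by the Fourier formula for Matérn kernels, combined on the torus with the Sobolev trace theorem.

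(iii) Minimal-norm extension, followed by a cutoff, is a bounded linear map from $H$ to $H^s$ with supports in a fixed compact set. Since $s>d/2$, it sends weakly null sequences to uniformly null ones. Both claims now follow from Moser's inequality $\|uv\|_{H^s}\lesssim\|u\|_\infty\|v\|_{H^s}+\|u\|_{H^s}\|v\|_\infty$.

(iv) Since $M_g^*k(x,\cdot)=g(x)k(x,\cdot)$, we have $(M_g-M_g^*)K\pi=[g,K]\pi$. For smooth $g$ this commutator has order $-2s-1$, so Rellich's theorem gives compactness. General $g$ follow by density and (iii). ∎

## Appendix B: Proof of Theorem 1

**Step 1: A variational formula.** If $\pi_i$ is a signed measure on $D_i$ for each $i$, then $\pi^\top\Gamma\pi=\sum_{i,j}L_{ij}\langle K\pi_i,K\pi_j\rangle$. This vanishes only if all the $\pi_i$ coincide. Since $\bigcap_iD_i=\emptyset$, they are then zero. Thus $\Gamma$ and $A$ are positive definite.

Put $G=A^{-1}P$, a positive semidefinite operator on $H^m$ with $GLG=G$. The coefficient vector $\pi$ of $GJg$ solves $\Gamma\pi=\mathbf g$, so $\operatorname{Cap}(g)=\langle GJg,Jg\rangle$. For every $v\in H^m$,

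$$\langle Gv,v\rangle=\min\{\|u\|_+^2:\ J^*u=0,\ Pu=Pv\}, \tag{5}$$

and $LGv$ is the minimizer. Indeed, $LGv$ is admissible and has the stated energy. Any other admissible vector differs from it by some $w$ with $J^*w=0$ and $Pw=0$, and then $\langle L^+LGv,w\rangle=\langle Gv,w\rangle=0$.

The constraint $Pu=Pv$ says that $u_i=v_i$ on $D_i$ for every $i$. Write $u^g=LGJg$, so that $\|u^g\|_+^2=\operatorname{Cap}(g)$.

**Step 2: The minimizer oscillates.** The dictionaries become dense and $k$ is continuous, so $P\to I$ strongly. Suppose that $T$ were bounded along a subsequence. A weak limit point of $u^1$ would have average zero. It would also equal $J1$, because $Pu^1=PJ1$. This contradiction shows that $T\to\infty$.

The sequence $w=u^1/\sqrt T$ is bounded and $Pw\to0$, so $w\rightharpoonup0$. Following the test-function idea of Cioranescu and Murat (1982), we insert $gu^1$ into (5) and obtain

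$$\operatorname{Cap}(g)/T\le\|gw\|_+^2\lesssim\|g\|^2 . \tag{6}$$

The operators $\widetilde B=J^*GJ/T$ on $H$ are therefore uniformly bounded. By (6) and Lemma 1(iii), $\widetilde Bg\to0$ along every weakly null sequence $g$.

**Step 3: The limit is local.** We use a compact commutator, as in the construction of H-measures (Tartar 1990). Fix $g\in H$. The vectors $gu^1$ and $gu^g$ have average zero, and on the dictionaries they agree with $Jg$ and $J(g^2)$ respectively. Hence

$$\langle GJg,Jg\rangle=\langle L^+u^g,\,gu^1\rangle,\qquad \langle GJ1,J(g^2)\rangle=\langle L^+u^1,\,gu^g\rangle .$$

Subtracting and dividing by $T$ gives

$$\langle\widetilde Bg,g\rangle-\langle\widetilde B1,g^2\rangle=\big\langle L^+u^g/\sqrt T,\ (M_g-M_g^*)\,w\big\rangle\longrightarrow0, \tag{7}$$

by (6), Lemma 1(iv) and $w\rightharpoonup0$.

Pass to a subsequence along which $\widetilde B1$ converges weakly, and let $\Lambda(g)=\lim\langle\widetilde B1,g\rangle$. Then $\Lambda(1)=1$, and $\Lambda(g^2)\ge0$ by (7). If $g$ is smooth and $|g|<1$ on $\mathbb X$, then $\sqrt{1\pm g}\in H$, so $|\Lambda(g)|\le1$. By density and the Riesz representation theorem, $\Lambda$ is integration against a probability measure $\mu$. Now (7) proves (a).

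**Step 4: Convergence in operator norm.** By polarization, $\widetilde B\to B_\mu$ in the weak operator topology. Any sequence $g$ of unit vectors has a subsequence of the form $g_\infty+g'$ with $g'\rightharpoonup0$. Both $\widetilde Bg'$ and $B_\mu g'$ tend to zero, so $\langle(\widetilde B-B_\mu)g,g\rangle\to0$. The operators are self-adjoint, and hence $\|\widetilde B-B_\mu\|\to0$.

If $J^*v=0$, taking $u=v$ in (5) gives $\langle Gv,v\rangle\lesssim\|v\|^2$. By the Cauchy–Schwarz inequality for $G$, all blocks of $G/T$ other than $\widetilde B$ are $O(T^{-1/2})$. Therefore

$$\|G/T-JB_\mu J^*\|\to0 . \tag{8}$$

**Step 5: The dynamics.** The spectrum of $A$ lies in $(0,\|L\|]$, and $\|L\|<2$. On this interval, $(1-\alpha)^t-e^{-\alpha t}\to0$ uniformly as $t\to\infty$. Thus, uniformly over dictionaries,

$$\big\|(I-A)^tP-e_{t/T}(G/T)\big\|\to0\qquad(t\to\infty). \tag{9}$$

The functions $e_\tau$ with $\tau\ge\tau_0$ are bounded and uniformly Lipschitz, hence precompact in the uniform norm on bounded intervals. So (8) and polynomial approximation give $e_\tau(G/T)\to JS_\tau^\mu J^*$ in norm, uniformly over $\tau\ge\tau_0$. Together with (2) and (9), this proves (b).

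Summing (2) gives $C(t)-C(0)=-L\sum_{r<t}\widehat C(r)=-LGv$, where $v=C(0)-\widehat C(t)$. Consequently,

$$\|C(t)-C(0)\|_+^2=\langle Gv,v\rangle=\big\langle A^{-1}\big(I-(I-A)^t\big)^2\widehat C(0),\ \widehat C(0)\big\rangle . \tag{10}$$

Part (c) follows from the first equality, (8) and (b). ∎

## Appendix C: Proof of Theorem 2

### C.1 The random dictionaries

Partition $\mathbb T^d$ into equal cubes $Q$ of side $\asymp h$. Put $Z=\bigcup_{i\notin\mathcal V_0}D_i^0$.

**Lemma 2.** *There are events $\Omega_h$, of probability tending to one, on which:*

*(i) every agent has $\asymp nh^d$ samples in every cube $Q$;*

*(ii) $D_j=D_j^0$ for $j\in\mathcal V_0$, $D_i\subset Z$ for $i\notin\mathcal V_0$, and $\bigcap_iD_i=\emptyset$.*

*Proof.* Part (i) follows from Chernoff's bound, since $nh^d\gg\log(1/h)$.

For (ii), let $O_i$ be the set of points that conflict with no point of $D_i^0$. The probability that agent $i$ keeps its $l$-th sample is nonincreasing in $l$, and these probabilities sum to $O(h^{-d})$. Since $p_i$ is bounded below, $\mathbb E|O_i|\lesssim h^{-d}/n$.

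A point adopted by agent $i$ lies in $O_i\cap D_j^0$ for some $j\ne i$, and these two sets are independent. If $i$ or $j$ belongs to $\mathcal V_0$, one of them has a translation-invariant law by (R2). In that case

$$\mathbb E\,\#(O_i\cap D_j^0)\lesssim h^{-d}\,\mathbb E|O_i|\lesssim h^{-2d}/n\to0 .$$

Finally, the sets $D_i^0$ are almost surely disjoint. ∎

On $\Omega_h$, every point of the torus is within $O(h)$ of every $D_i$. The zeros lemma (Narcowich, Ward, and Wendland 2005; Arcangéli, López de Silanes, and Torrens 2007) then states that, for $s>d/2$ and small $h$,

$$u|_{D_i}=0\quad\Longrightarrow\quad\|u\|_{L^2}\lesssim h^s\|u\|_{H^s}. \tag{11}$$

Greedy pruning is random sequential adsorption (Penrose 2001); see also (da Costa Nunes 2026) for this identification. We recall the infinite-volume process. Take a homogeneous Poisson process on $\mathbb R^d\times(0,\infty)$, with the last coordinate regarded as time. Accept a point unless an earlier accepted point lies at distance less than one.

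Call a sequence of Poisson points a *chain* if its times decrease and its steps have length less than two. The expected number of chains with $l$ steps starting in a given bounded set is $O(c^l/l!)$. Each decision therefore depends on finitely many points, and the accepted set $\Xi$ is well defined. It is stationary, and its law does not depend on the intensity.

Let $\mathbb B_R$ be the open ball of radius $R$ about the origin. The next lemma rests on a robust form of saturation, an idea also used in (Schreiber, Penrose, and Yukich 2007).

**Lemma 3.** *Fix $R>0$ and distinct $y,y'\in\mathbb T^d$. The $2m$ configurations $h^{-1}(D_i-y)\cap\mathbb B_R$ and $h^{-1}(D_i-y')\cap\mathbb B_R$ converge jointly in law to independent copies of $\Xi\cap\mathbb B_R$.*

*Proof.* We first show that, almost surely, $\operatorname{dist}(x,\Xi)<1$ for all $x$. Every open ball receives a Poisson point, so $\operatorname{dist}(\cdot,\Xi)\le1$. If equality held somewhere, then $1$ would be a local maximum value of $\operatorname{dist}(\cdot,E)$ for a finite set $E$ of Poisson locations.

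A function on $\mathbb R^d$ has only countably many local maximum values, and replacing $E$ by $\lambda E$ multiplies them by $\lambda$. The Borel set of exceptional $l$-tuples thus meets each ray of $(\mathbb R^d)^l$ in a countable set. It is therefore Lebesgue null, and almost surely no tuple of Poisson locations belongs to it. This proves the claim. By compactness, the open unit balls around the points accepted before some finite random time $t_*$ cover $\overline{\mathbb B}_R$.

Give the $l$-th sample of each agent the time $lh^d$. Rescaled around $y$ and $y'$, the samples converge to $2m$ independent Poisson processes, with intensities $p_i(y)$ and $p_i(y')$. By Skorokhod's theorem, we may assume almost sure convergence.

The chains starting in $\mathbb B_{R+2}\times(0,t_*]$ involve finitely many points. These points have distinct times, and no two are at distance exactly one. The rescaled distance $\mathsf d/h$ converges locally uniformly to the Euclidean one. For small $h$, the corresponding samples therefore receive the same decisions, and the conflict regions of the accepted ones still cover $\overline{\mathbb B}_R$. No later sample, and no point received from a neighbor, can then be added in this ball. ∎

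### C.2 Proof of (a)

Formula (5) with $v=Jg$ defines a capacity for any Hilbert norm equivalent to the $H^s$ norm, on a torus or on $\mathbb R^d$. Formula (3) holds with the corresponding kernel. It yields the dual expression

$$\operatorname{Cap}(g)^{1/2}=\max\Big\{\tfrac1m\sum_i\pi_i(g):\ \operatorname{supp}\pi_i\subset D_i,\ \ \tfrac1m\sum_{i,j}L_{ij}\langle\pi_i,\pi_j\rangle_*\le1\Big\},$$

where $\langle\cdot,\cdot\rangle_*$ is the dual inner product. We work on $\Omega_h$ and take $g$ smooth until the last step.

Fix $z\in\mathbb T^d$ and $\sigma\in(0,1]$. Let $\operatorname{Cap}_z$ be the capacity for the translation-invariant norm

$$\|u\|_z^2=\int u\,\big(1+q(z,-\mathrm i\nabla)\big)u\,dx .$$

Let $\operatorname{Cap}_{z,\sigma}$ be the capacity obtained when the constant $1$ is replaced by $\sigma h^{-2s}$. Dilate the torus to $\mathbb T_h=h^{-1}\mathbb T^d$. Then $h^{2s}\operatorname{Cap}_{z,\sigma}(g)$ equals $h^d$ times the capacity of $g(h\,\cdot)$ for the dilated dictionaries and the Fourier weight $\omega=\sigma+q(z,\cdot)$.

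**Step 1: Localization.** We use a wave-packet decomposition, in the spirit of Córdoba and Fefferman (1978). Fix a real $\theta\in C_c^\infty(\mathbb B_1)$ with $\int\theta^2=1$, and put $\theta_R=R^{-d/2}\theta(\cdot/R)$. Then $\vartheta_R=(2\pi)^{-d}|\hat\theta_R|^2$ is a probability density.

Let $\varpi$ be $\omega$ or $1/\omega$, and let $\|\cdot\|_\varpi$ denote the norm with this Fourier weight. Expanding $u$ in a Fourier series and integrating in $y$ gives

$$\int_{\mathbb T_h}\|\theta_R\,u(y+\cdot)\|^2_{\varpi,\mathbb R^d}\,dy=\|u\|^2_{\varpi*\vartheta_R,\,\mathbb T_h}\le(1+\epsilon_R)\,\|u\|^2_{\varpi,\mathbb T_h}.$$

Here $\epsilon_R\to0$ as $R\to\infty$, independently of $h$. This follows by dominated convergence, since $\sup_\xi\varpi(\xi+\eta)/\varpi(\xi)$ is $O((1+|\eta|)^{2s})$ and tends to one as $\eta\to0$.

For $y\in\mathbb T^d$, let $X_h(y)$ be the capacity on $\mathbb R^d$ of $\theta_R\,g(y+h\,\cdot)$, for the weight $\omega$ and the dictionaries $h^{-1}(D_i-y)\cap\mathbb B_R$. Set $X_h=0$ off $\Omega_h$. On $\Omega_h$, for small $h$,

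$$\frac1{1+\epsilon_R}\int_{\mathbb T^d}X_h\,dy\ \le\ h^{2s}\operatorname{Cap}_{z,\sigma}(g)\ \le\ (1+\epsilon_R)\int_{\mathbb T^d}X_h\,dy . \tag{12}$$

For the left inequality, each window of the global minimizer $u$ is admissible for the corresponding local problem. Apply the window bound with $\varpi=\omega$ to the components of $(L^+)^{1/2}u$.

For the right inequality, let $\pi$ be the dual maximizer on $\mathbb T_h$. Write $\theta^y=\theta_R(\cdot-y)$ and $\tilde g=g(h\,\cdot)$. Since $\int(\theta^y)^2dy=1$,

$$\pi_i(\tilde g)=\int_{\mathbb T_h}(\theta^y\pi_i)(\theta^y\tilde g)\,dy .$$

Average over $i$, bound the integrand by the local dual formula, and use the Cauchy–Schwarz inequality in $y$. The window bound with $\varpi=1/\omega$, applied to the components of $L^{1/2}\pi$, completes the proof of (12).

**Step 2: Uniform integrability.** Constants in this step may depend on $R,\sigma,g$. Fix $i_0\notin\mathcal V_0$, and use the rescaled coordinates centered at $y$. Define

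$$\delta=\min\Big\{\tfrac12,\ \min_{x\in Z\cap\mathbb B_R}\ \max_{j\in\mathcal V_0}\operatorname{dist}(x,D_j^0)\Big\}.$$

We claim that $X_h(y)\lesssim\delta^{-2\min(\nu,1)}$. Let $v=\theta_R\,g(y+h\,\cdot)$. Start from $u_i=v$ for $i\ne i_0$ and $u_{i_0}=-(m-1)v$. Only the constraints of agent $i_0$ can fail.

For each of the boundedly many $x\in D_{i_0}\cap\mathbb B_R$, choose $j\in\mathcal V_0$ with $\operatorname{dist}(x,D_j)\ge\delta$. The ball $x+\mathbb B_{1/2}$ contains no other point of $D_{i_0}$ and at most one point of $D_j$. Take a bump $b_x$, supported in this ball, that equals one at $x$ and vanishes on $D_j$. A bump of width $\delta$ has squared norm $O(\delta^{d-2s})=O(\delta^{-2\nu})$. A fixed bump times an affine function has squared norm $O(\delta^{-2})$. Using the better choice, add $mv(x)b_x$ to $u_{i_0}$ and subtract it from $u_j$. The resulting vector is admissible, which proves the claim.

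The sets $D_j^0$, $j\in\mathcal V_0$, are stationary with bounded rescaled intensity. They are independent of each other and of $Z$. Hence $\mathbb P(\delta<\epsilon)\lesssim\epsilon^{d|\mathcal V_0|}$. By (R3), $X_h(y)$ is bounded in $L^{1+\eta}$ for some $\eta>0$, uniformly in $h$ and $y$.

**Step 3: A law of large numbers.** Let $X$ be the capacity of $\theta_R$ for the weight $\omega$ and $m$ independent copies of $\Xi\cap\mathbb B_R$. These copies are almost surely disjoint, so (3) is continuous in the points at this configuration. By Lemma 3, for $y\ne y'$ the pair $(X_h(y),X_h(y'))$ converges in law to $(g(y)^2X,\ g(y')^2X')$, where $X'$ is an independent copy of $X$.

For each truncation level $b$, dominated convergence shows that $\int\min(X_h,b)\,dy$ has a convergent mean and a vanishing variance. Step 2 removes the truncation. Thus, in probability,

$$\int X_h\,dy\to a_{\sigma,R}(z)\int g^2dx,\qquad a_{\sigma,R}(z):=\mathbb EX<\infty .$$

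The middle term of (12) does not depend on $R$, so $a_{\sigma,R}\le(1+\epsilon_R)(1+\epsilon_{R'})\,a_{\sigma,R'}$ for all $R,R'$. Hence $a_\sigma(z)=\lim_Ra_{\sigma,R}(z)$ exists and is finite, and $h^{2s}\operatorname{Cap}_{z,\sigma}(g)\to a_\sigma(z)\int g^2dx$. This limit is nondecreasing in $\sigma$.

Apply (11) to $u_i-g$, where $u$ is the minimizer for $\operatorname{Cap}_z(g)$. For small $h$ this gives

$$\operatorname{Cap}_z(g)\le\operatorname{Cap}_{z,\sigma}(g)\le(1+c\sigma)\operatorname{Cap}_z(g)+c_g\,\sigma h^{-2s},$$

with constants independent of $\sigma$. Therefore $h^{2s}\operatorname{Cap}_z(g)\to a(z)\int g^2dx$, where

$$a(z)=\lim_{\sigma\downarrow0}\ \lim_{R\to\infty}a_{\sigma,R}(z). \tag{13}$$

This number depends only on $L$ and $q(z,\cdot)$. It is monotone and homogeneous of degree one in $q(z,\cdot)$, hence continuous in $z$.

To see that it is positive, take $g=1$. Then $\sum_i(u_i-1)=-m$, so (11) gives $1\lesssim h^s\big(\operatorname{Cap}_z(1)^{1/2}+1\big)$. By equivalence of norms, we also obtain $T\asymp h^{-2s}$ with probability tending to one.

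**Step 4: Variable coefficients.** By Lemma 1, $K:H^{-s}\to H^s$ is an elliptic isomorphism. Thus $\|u\|^2=\int u\,K^{-1}u\,dx$, and $K^{-1}$ has principal symbol $q$.

Fix $\epsilon>0$. Choose $r>0$ such that $q(x,\xi)/q(z,\xi)$ and its reciprocal are less than $1+\epsilon$ whenever $\mathsf d(x,z)\le2r$. Let $0\le\chi\le1$ be smooth, equal to one within distance $r$ of $z$, and zero beyond distance $2r$.

Gårding's inequality states that an operator of order $2s$ with strictly positive principal symbol has a quadratic form bounded below by $-c\|u\|_{L^2}^2$. It gives

$$\|\chi u\|_z^2\le(1+\epsilon)\|u\|^2+c_\epsilon\|u\|^2_{L^2},\qquad \|\chi u\|^2\le(1+\epsilon)\|u\|_z^2+c_\epsilon\|u\|^2_{L^2}.$$

If $g$ is supported within distance $r$ of $z$, multiplication by $\chi$ preserves admissibility. By (6) and (11), the minimizers for both $\operatorname{Cap}(g)$ and $\operatorname{Cap}_z(g)$ are bounded in $L^2$ with probability tending to one. Hence $h^{2s}\operatorname{Cap}(g)$ is asymptotically within a factor $1+\epsilon$ of $a(z)\int g^2dx$.

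For general smooth $g$, take finitely many smooth functions $\eta_l$, each supported in a ball of radius $r$, with $\sum_l\eta_l^2=1$. Relation (7) holds along every sequence of dictionaries allowed in Theorem 1, hence uniformly on $\Omega_h$. It gives

$$\operatorname{Cap}(g)=\sum_l\operatorname{Cap}(\eta_lg)+o(T).$$

Let $h\to0$, and then let $\epsilon,r\to0$. Since $a$ is continuous, this proves (a) for smooth $g$. Density and (6) extend it to all of $H$. ∎

### C.3 Proof of (b) and (c)

By the law of large numbers in $H$, $C^i(0)\to K(p_i\,dx)$ in probability. We argue along subsequences. We may therefore assume that, almost surely, this convergence holds, $\Omega_h$ eventually occurs, and (a) holds on a countable dense set containing $1$. The measure in Theorem 1 is then the normalization of $a\,dx$. With $B=B_{a\,dx}$, relation (8) becomes

$$\|h^{2s}G-JBJ^*\|\to0 . \tag{14}$$

Since $a>0$, the operator $B$ is injective. Write $S_\tau=S_\tau^{a\,dx}$.

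**Removing the initial disagreement.** If $J^*v=0$, then $(I-LP)v$ also has average zero, and

$$\|(I-LP)v\|_+^2=\|v\|_+^2-2\|Pv\|^2+\langle LPv,Pv\rangle\le\|v\|_+^2 .$$

The vector $v=C(0)-J\bar C$ converges to some $v_\infty$ with average zero. Since $P\to I$ strongly, for every fixed $r$ we have

$$\limsup\|(I-LP)^tv\|_+\le\lim\|(I-LP)^rv\|_+=\|W^rv_\infty\|_+ .$$

The right side tends to zero as $r\to\infty$. By linearity, we may therefore assume from now on that $C(0)=J\bar C$, where $\bar C\to\mathcal C$.

**The messages.** Put $\tau=th^{2s}$. By (9), $\widehat C(t)=e_\tau(h^{2s}G)J\mathcal C+o(1)$. By (14), this equals $JS_\tau\mathcal C+o(1)$, uniformly over $\tau\ge\tau_0$.

For $\tau\le\tau_0$, we have $0\le1-e_\tau\le1-e_{\tau_0}$. Both $e_\tau(h^{2s}G)J\mathcal C$ and $JS_\tau\mathcal C$ then lie within $\|\mathcal C-S_{\tau_0}\mathcal C\|+o(1)$ of $J\mathcal C$. Because $B$ is injective, $\|\mathcal C-S_{\tau_0}\mathcal C\|\to0$ as $\tau_0\to0$. This proves the limit in (b). The equivalence follows because $\mathcal C\neq0$, so that $\|\mathcal C-S_\tau\mathcal C\|$ is positive and increasing in $\tau>0$.

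**The stored estimates.** It suffices to prove that

$$\min(th^s,\,h^{-s})\ \lesssim\ \|C(t)-J\bar C\|\ \lesssim\ th^s . \tag{15}$$

For the upper bound, let $u$ vanish on $D_i$. The Sobolev embedding on each cube, rescaled, together with (11), gives

$$h^d\sum_Q\sup_Q|u|^2\lesssim\|u\|^2_{L^2}+h^{2s}\|u\|^2_{H^s}\lesssim h^{2s}\|u\|^2 .$$

The inner product $\langle\bar C,u\rangle$ is the average of $u$ over all samples. By Lemma 2(i) and the Cauchy–Schwarz inequality,

$$|\langle\bar C,u\rangle|\lesssim h^d\sum_Q\sup_Q|u|\lesssim h^s\|u\| .$$

Thus $\|(I-P)J\bar C\|\lesssim h^s$. Since $LJ=0$ and $\|I-A\|\le1$, for every round $r$ we have

$$\|L\widehat C(r)\|^2\le2\langle A\widehat C(r),\widehat C(r)\rangle\le2\langle A\widehat C(0),\widehat C(0)\rangle\le4\|(I-P)J\bar C\|^2\lesssim h^{2s}.$$

Summing the increments in (2) gives the upper bound in (15).

For the lower bound, choose a continuous function $0\le\chi\le1$, compactly supported in $(0,\infty)$, with $\langle\chi(B)\mathcal C,\mathcal C\rangle>0$. By (14), $\langle\chi(h^{2s}G)\widehat C(0),\widehat C(0)\rangle$ converges to this number. So $\widehat C(0)$ has spectral mass bounded below on eigenvalues $\alpha\asymp h^{2s}$ of $A$. For such $\alpha$,

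$$\frac{(1-(1-\alpha)^t)^2}{\alpha}\gtrsim\min(t^2\alpha,\ 1/\alpha).$$

Identity (10) now gives the lower bound in (15), which completes the proof. ∎
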